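# Where the Exact Minimax Estimator Has Asymptotically Constant Risk: A Sharp Boundary for a Normal Mean under Analytic Weighted Quadratic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact minimax estimator of a normal mean on a compact interval under a weighted quadratic loss. The weight is positive and real-analytic, and it has a unique maximum point, which is interior and nondegenerate. Let $d\ge0$ be the solution of the Eikonal equation that defines the asymptotically constant-risk prior of Yano and Komaki, and let $d_*$ be the smaller of its two endpoint values. Where $d<d_*$, the risk of the exact minimax estimator is constant up to an exponentially small error. At interior points where $d>d_*$, the risk oscillates at first order, the estimator has no normal limit, and the least favorable prior is exponentially heavier than the Eikonal equation predicts. Hence the exact minimax estimator has asymptotically constant risk if and only if $d$ takes the same value at both endpoints.

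## 1 Introduction

Let $x_1,\dots,x_N$ be independent observations from $\mathrm N(\theta,1)$, where $\theta\in\Theta=[\theta_L,\theta_R]$, and let $\bar x$ be their mean. We evaluate an estimator by

$$R(\theta,\hat\theta)=w(\theta)\,\mathrm E_\theta[(\hat\theta-\theta)^2].\tag{1}$$

If $w$ is the Fisher information of a target variable, then (1) is twice the quadratic term of the Kullback–Leibler risk of a plug-in predictive density. The sample mean has risk $w(\theta)/N$.

Yano and Komaki (2014) considered problems in which this first-order risk has a unique maximum point. They flattened the risk with a prior proportional to $\tilde f^{\sqrt N}\tilde h$, where $\log\tilde f$ solves an Eikonal equation. In binomial estimation they recovered the exact minimax prior of Hodges and Lehmann (1950). This raises the question whether the exact minimax procedure follows the Eikonal equation in general.

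Expansions of the minimax risk do not answer it. Second-order terms have been obtained from eigenvalue problems by Bickel (1981), Levit (1981), Johnstone and MacGibbon (1992), and Sudijono, Dobriban, and Tchetgen Tchetgen (2026). Away from the maximum point, however, the prior mass is exponentially small in $\sqrt N$, so no term of such an expansion determines the estimator there. Exact least favorable priors are typically discrete (Ghosh, 1964) and are known explicitly only in special cases, such as short intervals (Casella and Strawderman, 1981).

We answer the question for (1), for every positive analytic weight whose maximum is unique, interior, and nondegenerate. Put $d=-\log\tilde f$, normalized to have minimum zero, and $d_*=\min\{d(\theta_L),d(\theta_R)\}$. The constant-risk description is exponentially accurate on $\{d<d_*\}$ and wrong at first order on $\{d>d_*\}$. For example, if $w=1/(1+\theta^2)$ and $\Theta=[-1,3]$, the endpoint $-1$ destroys constancy of the risk and asymptotic normality on all of $(1,3)$, while both hold on $(-1,1)$.

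The proof concerns an unbiased estimate $f$ of the gap between the minimax risk and the risk function. Where $f$ has size $e^{-W/2}$, it oscillates with frequency $\sqrt W$. Abbott and Machta (2019) used such a relation heuristically for capacity-achieving priors. We show that minimaxity also restricts the phase of the oscillation. This gives a maximum principle, which carries information from one endpoint across the maximum point of $w$.

We apply this principle by the sliding method (Berestycki and Nirenberg, 1991). The plan of proving superexponential decay and then excluding it comes from Schrödinger operator theory (Froese and Herbst, 1982). So does the role of $d$ as a distance governing boundary effects (Helffer and Sjöstrand, 1984).

## 2 Notations and basic identities

We assume the following two conditions throughout.

(C1) The weight $w$ is positive and real-analytic in a neighborhood of $\Theta$.

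(C2) It has a unique maximum point in $\Theta$. This point is interior, and $w''<0$ there.

We place the maximum point at $0$ and scale so that $w(0)=1$. Put

$$V=1/w,\qquad \beta(\theta)=\operatorname{sgn}(\theta)\sqrt{V(\theta)-1},\qquad d(\theta)=\int_0^\theta\beta .\tag{2}$$

Then $\beta$ is analytic, $\beta'(0)>0$, and $-d$ solves the Eikonal equation $w(\partial_\theta\log\tilde f)^2=1-w$. Let

$$\Theta_-=\{\theta\in\Theta:d(\theta)<d_*\},\qquad \Theta_+=\{\theta\in(\theta_L,\theta_R):d(\theta)>d_*\}.$$

By reflection we may assume $d(\theta_L)=d_*$.

By Wald (1950), a least favorable prior $\pi_N$ exists. Its Bayes estimator $\hat\theta_N$ is the unique minimax estimator, and its risk equals the minimax risk $r_N/N$ on the support of $\pi_N$. Clearly $r_N\le1$. Let $T_N(\theta)$ denote $\pi_N([\theta,\theta_R])$ if $\theta>0$ and $\pi_N([\theta_L,\theta])$ if $\theta<0$.

Put $\epsilon=N^{-1/2}$, $t=\sqrt N\theta$, and $I=\sqrt N\Theta=[t_L,t_R]$. Then $X=\sqrt N\bar x\sim\mathrm N(t,1)$. Let $\phi$ be the standard normal density, let $\mu$ be the image of $w\,\mathrm d\pi_N$ on $I$, and put $m=\phi*\mu$ and $g=m'/m$. The minimax estimator of $t$ is $\delta(x)=x+g(x)$ (Brown, 1971). The identity of Stein (1981) gives

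$$s(t):=r_NV(\epsilon t)-\mathrm E_t(\delta-t)^2=r_NV(\epsilon t)-1-\phi*(2g'+g^2)(t).\tag{3}$$

Minimaxity says that **$s\ge0$ on $I$ and $s=0$ on the support of $\mu$.**

Positive constants $c,C$ are independent of $N$ and may change from line to line. Since $\delta$ is nondecreasing, $g(t)^2\le2\mathrm E_t(\delta-t)^2\le C$ on $I$. Also, $\delta$ takes values in $I$, $m$ decreases away from $I$, and $|m(x+iy)|\le m(x)e^{y^2/2}$. These facts and Cauchy's estimate give

$$|g^{(j)}(x)|\le C_j\{1+\operatorname{dist}(x,I)\}^{j+1}\qquad(x\in\mathbb R),\tag{4}$$

$$m(x+v)+\mu([x+v,x+v+1])\le Cm(x)e^{C|v|}\qquad(x\in I,\ v\in\mathbb R).\tag{5}$$

In particular, $\mu([x-C,x+C])\ge m(x)/2$ for all $x\in I$ if $C$ is large.

Lemma A2 constructs a number $\tilde r_N$ and a bounded smooth real function $g_0$. Within distance $c\sqrt N$ of $I$, this function is holomorphic, with $g_0(x)=-\beta(\epsilon x)+O(\epsilon)$ and $g_0'=O(\epsilon)$. The bounded function $U=(1+2g_0'+g_0^2)/\tilde r_N$ equals $V(\epsilon x)+O(\epsilon^2)$ there, and

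$$\phi*U(t)=V(\epsilon t)+O(e^{-N^{3/4}})\qquad(t\in I).\tag{6}$$

Put $m_0(x)=\exp\int_0^xg_0$, so that $m_0(x)\asymp e^{-\sqrt Nd(\epsilon x)}$ near $I$. Put $\gamma=g-g_0$ and

$$f=r_NU-1-2g'-g^2=(r_N-\tilde r_N)U-2\gamma'-2g_0\gamma-\gamma^2 .\tag{7}$$

Then $S=\phi*f$ satisfies $S=s+O(e^{-N^{3/4}})$ on $I$.

## 3 The risk of the exact minimax estimator

**Theorem 3.1.** *Assume (C1) and (C2). There are estimators $\tilde\theta_N$, equal to $\bar x-\beta(\bar x)/\sqrt N+O(N^{-1})$ for $\bar x$ near $\Theta$, such that uniformly on $\Theta$*

$$NR(\theta,\tilde\theta_N)=\tilde r_N+O(e^{-N^{3/4}}),\qquad \tilde r_N=1-2\beta'(0)N^{-1/2}+O(N^{-1}).$$

*They are related to the exact minimax solution as follows.*

1. *$\tilde r_N-r_N=\exp\{-\sqrt N(d_*+o(1))\}$.*
2. *For each compact $J\subset\Theta_-$, we have $\hat\theta_N-\tilde\theta_N=O(e^{-c\sqrt N})$ for $\bar x\in J$, and $NR(\theta,\hat\theta_N)=r_N+O(e^{-c\sqrt N})$ for $\theta\in J$.*
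3. *$N^{-1/2}\log T_N(\theta)\to-d(\theta)$ for $\theta\in\Theta_-\setminus\{0\}$.*

We prove this in the Appendix. The main result is that the behavior changes as soon as $d$ exceeds $d_*$.

**Theorem 3.2.** *Assume (C1) and (C2), and let $J\subset\Theta_+$ be a compact interval. There are $c,C>0$ such that the following hold for all large $N$.*

1. *Every subinterval of $J$ of length $C/\sqrt N$ contains a support point of $\pi_N$, where $NR(\theta,\hat\theta_N)=r_N$.*
2. *On every subinterval of $J$ of length $1/\sqrt N$, the average of $NR(\theta,\hat\theta_N)$ is at most $r_N-c$, and $\pi_N$ has at most $C$ support points.*

*Moreover, the following hold for every $\theta\in\Theta_+$.*

3. *The sequence $\sqrt N(\hat\theta_N-\theta)$ is tight, and none of its subsequential limit laws is normal.*
4. *$\liminf_NN^{-1/2}\log T_N(\theta)>-d(\theta)$.*

The proof uses local limits. Let $x_N\in I$ and $\epsilon x_N\to\theta_0$. By (4) and (5), along a subsequence the translates $\mu(x_N+\cdot)/m(x_N)$ converge vaguely to a measure $\mu_\infty\neq0$. The corresponding translates of $m/m(x_N)$, $g$, $f$, and $s$ converge locally uniformly to

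$$m_\infty=\phi*\mu_\infty,\quad g_\infty=m_\infty'/m_\infty,\quad f_\infty=\beta(\theta_0)^2-2g_\infty'-g_\infty^2,\quad s_\infty=\phi*f_\infty .$$

For $s$, the convergence is locally uniform in $\mathbb C$. The function $s_\infty$ vanishes on the support of $\mu_\infty$ and is nonnegative on the limit of $I-x_N$. We call these objects a *local limit at $\theta_0$*.

The next two propositions are proved in the Appendix. The first is the maximum principle.

**Proposition 3.1.** *For each $P>0$ there is $\omega_P$ with the following property. Let $k$ be a positive integer, and suppose that*

$$\omega\ge\omega_P,\qquad\omega^2\le1.05\,d_*\sqrt N,\qquad 2\pi k\le P\omega .$$

*Suppose that the interval $\{|x-x_0|\le20\omega^{1.7}\}$ lies in $I$, and let $W$ solve*

$$W'=g_0+\frac{2\pi k}{\sqrt W}\tag{8}$$

*with $W(x_0)=\omega^2$. If $|f|\le e^{-W/2}$ on that interval, then the inequality is strict at $x_0$.*

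**Proposition 3.2.** *Consider a local limit at $\theta_0\ne0$ with $t_R-x_N\to\infty$. If $f_\infty(x)=O(e^{-px})$ as $x\to+\infty$ for every $p$, then $f_\infty\equiv0$.*

*Proof of Theorem 3.2.* We claim that no local limit at a point $\theta^*\in\Theta_+$ has $f_\infty\equiv0$. Suppose instead that, along a subsequence, $\epsilon x^*\to\theta^*$ and $f(x^*+\cdot)\to0$ locally uniformly. For $H>0$, let $\xi(H)$ be the smallest $x\in[t_L,x^*]$ such that $|f|\le e^{-H/2}$ on $[x,x^*]$. For fixed $H$, we have $x^*-\xi(H)\to\infty$.

First, we construct barriers. Fix $P\ge1+4\sup_{N,x}|g_0(x)|$. Take any integer $k$ that is large in terms of $P$, and put $H=(2\pi k/P)^2$. For $\sigma\in[\xi(H)+H^{0.9},x^*]$, let $W_\sigma$ solve (8) with $W_\sigma(\sigma)=H$. We have $|W_\sigma'|\le3P$ where $W_\sigma\ge H/4$, and $W_\sigma'\ge P/4$ where $W_\sigma\le4H$. Therefore

- $H/2\le W_\sigma\le H$ on $[\sigma-H^{0.9},\sigma]$;
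- $W_\sigma\ge H$ to the right of $\sigma$;
- $W_\sigma\ge4H$ to the right of $\sigma+12H/P$.

Let $\tau>0$ be small. For $x\ge\sigma$, integrate (8) from the last point $x'\le x$ at which $W_\sigma\le(2\pi k/\tau)^2$. With $\theta=\epsilon x$ and $\theta'=\epsilon x'$, we obtain

$$W_\sigma(x)\le(2\pi k/\tau)^2+C+\sqrt N\{d(\theta')-d(\theta)+\tau(\theta-\theta')\}.\tag{9}$$

Since $d(\theta')-d(\theta)\le d_*$ whenever $\theta'\le\theta$, this gives $W_\sigma\le1.05\,d_*\sqrt N$.

Since $d(\theta^*)>d_*$, the quotient $\{d(\theta)-d(\theta')\}/(\theta-\theta')$ has a positive lower bound for $\theta$ near $\theta^*$ and $\theta_L\le\theta'<\theta$. Thus (9) also gives $W_\sigma\le B$ for $x\ge\sigma$ with $|x-x^*|\le c\sqrt N$, where $B$ is independent of $N$ and $\sigma$. For large $N$ it follows that $|f|<e^{-W_\sigma/2}$ on $[x^*,x^*+20B]$, for every $\sigma$.

Second, we slide the barriers. Suppose that $|f|<e^{-W_\sigma/2}$ fails somewhere on $[\sigma,x^*]$, and take the largest such $\sigma$. By continuity and the definition of $\xi(H)$,

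$$|f|\le e^{-W_\sigma/2}\quad\text{on }[\sigma-H^{0.9},x^*+20B],$$

with equality at some $x_0\in[\sigma,x^*]$. This interval contains $\{|x-x_0|\le20W_\sigma(x_0)^{0.85}\}$. On the left this follows from $W_\sigma(x_0)\le H+3P(x_0-\sigma)$, and on the right from the two upper bounds just proved. This contradicts Proposition 3.1. We may therefore take $\sigma=\xi(H)+H^{0.9}$, and for large $N$ we obtain

$$\xi(4H)\le\xi(H)+13H/P.\tag{10}$$

Third, fix one level $H_0$ of the above form. Put $x_N=\xi(H_0)$ and $\bar\xi(H)=\limsup_N\{\xi(H)-x_N\}$. Iterating (10) with $k,2k,4k,\dots$ shows that $\bar\xi(H)<\infty$ for all $H$. The same iteration for arbitrary $P$ gives $\limsup_{H\to\infty}\bar\xi(H)/H\le18/P$. Hence $\bar\xi(H)=o(H)$, and in a local limit along $x_N$ the function $f_\infty$ decays faster than every exponential.

Along a subsequence, either $|f(x_N)|=e^{-H_0/2}$ or $x_N=t_L$. In both cases $\lim\epsilon x_N\ne0$, because $f$ is exponentially small over compact subsets of $\Theta_-$ (Lemma A3). Proposition 3.2 gives $f_\infty\equiv0$, which excludes the first case. It also shows that $\sqrt{m_\infty}$ is a combination of $e^{\pm\beta(\theta_0)x/2}$, so $g_\infty$ is bounded. In the second case, however, $x+g_\infty(x)\ge0$ for all real $x$. This proves the claim.

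Finally, we deduce the four assertions. Assertion 1 follows from the sentence after (5). Gaussian convolution is injective on bounded functions, so in every local limit at a point of $J$ the function $s_\infty$ is entire, nonnegative on $\mathbb R$, and not identically zero. Compactness and Hurwitz's theorem give assertion 2.

Tightness in assertion 3 follows from the bounded risk. Every subsequential limit law is that of $Z+g_\infty(Z)$, with $Z$ standard normal. A continuous nondecreasing function of $Z$ is normal only if it is affine. Since $g_\infty$ is bounded, it would then be constant. Thus $f_\infty=s_\infty$ would be a constant that vanishes on the support of $\mu_\infty$, contrary to the claim.

For assertion 4, choose a positive $\theta'\in\Theta_-$ and write $\beta=\beta(\epsilon x)$. On $[\sqrt N\theta',\sqrt N\theta]$, (7) gives

$$|g|\le\frac{\beta^2+g^2}{2\beta}=\beta-\frac{f+2g'}{2\beta}+o(1).$$

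Since $(1/\beta)'=O(\epsilon)$, we have $\int g'/\beta=O(1)$ and $\int f/\beta=\int s/\beta+O(1)$ over this interval. The last integral is at least $c\sqrt N$ by assertion 2. Hence $\int|g|\le\sqrt N\{d(\theta)-d(\theta')-c\}$. Lemma A4 and Theorem 3.1(3) complete the proof. □

## 4 The subminimax estimator problem

The subminimax phenomenon (Hodges and Lehmann, 1950; Robbins, 1951) is that an efficient estimator appears to dominate the minimax estimator at first order. Theorem 3.1 establishes it on $\Theta_-$ for the exact minimax estimator. There, $\sqrt N(\hat\theta_N-\theta)$ converges to $\mathrm N(-\beta(\theta),1)$ and $NR(\theta,\hat\theta_N)\to1$, whereas $NR(\theta,\bar x)=w(\theta)$. The two theorems decide when this description extends to the whole interval.

**Corollary 4.1.** *Under (C1) and (C2), the following are equivalent.*

1. *$\int_{\theta_L}^0\sqrt{1/w-1}=\int_0^{\theta_R}\sqrt{1/w-1}$.*
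2. *$NR(\theta,\hat\theta_N)\to1$ at every interior point of $\Theta$.*
3. *$\sqrt N(\hat\theta_N-\theta)$ has a normal limit at every interior point of $\Theta$.*

*Proof.* Under condition 1, $\Theta_-$ is the interior of $\Theta$ and Theorem 3.1 applies. Otherwise $\Theta_+$ is a nonempty open interval. Then Theorem 3.2(2) and dominated convergence exclude condition 2, and Theorem 3.2(3) excludes condition 3. □

**Remark 4.1.** By Theorem 3.1(1), $\hat\theta_N$ dominates $\tilde\theta_N$ for large $N$, with an exponentially small gain in maximum risk. If condition 1 fails, the gain in $\int_\Theta R\,\mathrm d\theta$ has order $1/N$, the order of the risk itself.

## 5 Application to a loss with an explicit constant-risk estimator

Let $w(\theta)=1/(1+\theta^2)$, so that $d(\theta)=\theta^2/2$. The estimator $\sqrt N\bar x/(1+\sqrt N)$ has the constant risk $(1+\sqrt N)^{-2}$. It is Bayes for the prior proportional to $(1+\theta^2)e^{-\sqrt N\theta^2/2}$, and hence minimax on $\mathbb R$. It is a normal analogue of the Hodges–Lehmann estimator.

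Now take $\Theta=[-a,b]$ with $0<a\le b$. Then $\Theta_-=(-a,a)$ and $\Theta_+=(a,b)$. For a fixed $\theta\in(0,b)$, the exact minimax estimator is asymptotically normal at $\theta$ if $a>\theta$, and it is not if $a<\theta$. Its limit law at $\theta$ therefore depends on the endpoint on the opposite side of the origin.

## 6 Discussion

For analytic weights satisfying (C1) and (C2), we have determined where the Eikonal equation describes the exact minimax estimator, apart from the level set $\{d=d_*\}$.

The proofs cover one-dimensional normal data and the loss (1). They do not cover Kullback–Leibler prediction or binomial data. The analogous binomial statement would be that, for $p\in[a,b]$ with $1-b<a<1/2<b$, constancy fails on $(1-a,b)$. This remains a conjecture. We have also not identified the local limits on $\Theta_+$. Lattices with geometric weights, like those proposed by Mallows (1978) for a different problem, are natural candidates.

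## Appendix

Lemmas A1–A4 lead to Theorem 3.1. Lemmas A5 and A6 prepare the proof of Proposition 3.1. Proposition 3.2 is proved last.

**Lemma A1.** *Let $F$ be holomorphic and bounded by $M$ on the square with center $x\in\mathbb R$ and half-side $D$. Put $F^\flat(t)=\int_{-D}^DF(t+iy)\phi(y)\,\mathrm dy$. Then*

$$\Big|\int_{x-D}^{x+D}\phi(x-t)F^\flat(t)\,\mathrm dt-F(x)\Big|\le2Me^{-D^2/2}.$$

*Proof.* The weight $\phi(t-x)\phi(y)$ is radial about $x$. Apply the mean value property on the inscribed disc, whose complement has weight $e^{-D^2/2}$. □

**Lemma A2.** *There are $g_0$ and $\tilde r_N=1-2\beta'(0)\epsilon+O(\epsilon^2)$ with the properties stated in Section 2.*

*Proof.* Put

$$U_\epsilon(\theta)=\int_{|y|\le N^{2/5}}V(\theta+i\epsilon y)\phi(y)\,\mathrm dy=V-\tfrac12\epsilon^2V''+O(\epsilon^4).$$

We solve $1+2\epsilon G'+G^2=\tilde r_NU_\epsilon$ on a fixed complex neighborhood of $\Theta$.

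Start with $G^0=-\beta+\epsilon G_1+\epsilon^2G_2$ and $r^0=1+\epsilon\rho_1+\epsilon^2\rho_2$. At order $j$, the equation says that $-2\beta G_j$ equals $\rho_jV$ plus a known analytic function. Choose $\rho_j$ so that this sum vanishes at $0$. Then $\rho_1=-2\beta'(0)$, and the residual is $O(\epsilon^3)$. The corrections $h=G-G^0$ and $\rho=\tilde r_N-r^0$ must satisfy

$$2\epsilon h'+2G^0h-\rho U_\epsilon=F,\qquad F=O(\epsilon^3)-h^2 .$$

The coordinate $\zeta=\operatorname{sgn}(\theta)\sqrt{2d}$ extends conformally near $\Theta$. As domain, take a thin kite in the $\zeta$-plane that contains $\zeta(\Theta)$ in its interior and has two real and two conjugate purely imaginary vertices. Let $M=\exp(\epsilon^{-1}\int_0^\theta G^0)$, so that $|M|\asymp e^{-\operatorname{Re}\zeta^2/(2\epsilon)}$.

For bounded holomorphic $F$, choose $\rho$ so that the integral of $M(F+\rho U_\epsilon)$ between the real vertices vanishes. Then $|\rho|\le C\|F\|_\infty$, and

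$$h=\frac1{2\epsilon M}\int^\theta M(F+\rho U_\epsilon),$$

where the integral may start at either real vertex. From each point, $\operatorname{Re}\zeta^2$ increases along the segment to one of these vertices. Hence $\|h\|_\infty\le C\|F\|_\infty/\epsilon$. The nonlinear problem is thus a contraction on a ball of radius $C\epsilon^2$, and its solution is real on the real axis.

Put $g_0(x)=G(\epsilon x)$, cut off smoothly on the real line outside a neighborhood of $\Theta$. Lemma A1 gives (6). □

**Lemma A3.** *We have $|\tilde r_N-r_N|\le\exp\{-\sqrt N(d_*-o(1))\}$. On $\sqrt NJ$, for compact $J\subset\Theta_-$, the functions $\gamma$ and $f$ are $O(e^{-c\sqrt N})$.*

*Proof.* Since $\delta$ is the posterior mean under $\mu$ and $\int V(\epsilon t)\,\mathrm d\mu=1$, comparison of the Bayes risks of $\delta$ and $x+g_0$ gives

$$\int\gamma^2m=\tilde r_N-r_N+O(e^{-N^{3/4}}).\tag{11}$$

Write $e_N$ for any term bounded by $\exp\{-\sqrt N(d_*-o(1))\}$. Let $\mu_0=m_0^\flat1_I$ with $D=N^{2/5}$. This function is nonnegative, since $m_0^\flat=m_0\{e^{-g_0^2/2}+o(1)\}$ by dominated convergence.

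Lemma A1 gives $\phi*\mu_0=m_0+O(e^{-N^{3/4}})$ in $I$ at distance at least $D$ from its endpoints. Within distance $D$ of an endpoint, both functions are $e_N$. Farther outside $I$, the function $\phi*\mu_0$ has a negligible Gaussian tail. By (4), (7), and integration by parts,

$$0\le\int s\mu_0=\int_Ifm_0+e_N=(r_N-\tilde r_N)\int_IUm_0-\int_I\gamma^2m_0+e_N .\tag{12}$$

Together with (11), this shows that $\tilde r_N-r_N$ and $\int_I\gamma^2m_0$ are both $e_N$. Thus $\gamma$ is exponentially small in $L^2$ over compact subsets of $\Theta_-$. Its derivatives are bounded by (4), so interpolation gives pointwise exponential bounds for $\gamma$ and $\gamma'$, and hence for $f$. □

**Lemma A4.** *For fixed $c>0$, large $N$, and $x\in I$ with $\epsilon x\le-c$,*

$$\mu((-\infty,x])+\int_{-\infty}^xm\le Cm(x).\tag{13}$$

*The reflected inequality holds for $\epsilon x\ge c$. Consequently, $T_N(\theta)\asymp m(\sqrt N\theta)$ at each interior point $\theta\ne0$.*

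*Proof.* Let $M=\mu((-\infty,x])$. Since $r_N\to1$ and $s=0$ on the support of $\mu$,

$$(1+c')M\le\int_{t\le x}\mathrm E_t(\delta-t)^2\,\mu(\mathrm dt)$$

for some $c'>0$. By (4) and (5), the event $X>x$ contributes at most $Cm(x)$. On the event $X\le x$, extend the integral to all $t$ and replace the posterior mean $\delta(X)$ by $X$. Both changes increase it, and the result is at most $M+Cm(x)$. Thus $M\le Cm(x)$. The remaining statements follow from (5) and the sentence after it. □

*Proof of Theorem 3.1.* Put $\tilde\theta_N=\epsilon\{X+g_0(X)\}$. Its risk is given by (6). Assertion 2 and the upper bound in assertion 1 follow from Lemma A3.

Over compact subsets of $\Theta_-$, we have $m(x)\asymp m(0)e^{-\sqrt Nd(\epsilon x)}$. Since $\int m\asymp1$, (13) gives $c\epsilon\le m(0)\le1$, and assertion 3 follows.

Since $g$ is bounded on $I$, we also obtain $m(t_L)\ge\exp\{-\sqrt N(d_*+o(1))\}$. Since $\delta\ge t_L$, we have $\gamma\ge1$ on a unit interval at a fixed distance to the left of $t_L$. There $m\ge cm(t_L)$ by (4). Thus (11) gives the lower bound in assertion 1. □

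In the next two lemmas, $\omega$ is large and $D=\omega^{1.7}$.

**Lemma A5.** *Let $Y\asymp\omega$. Let $F$ be holomorphic on the rectangle $|\operatorname{Re}z-x|\le D$, $0\le\operatorname{Im}z\le Y$, with $\log|F|\le\omega^4$. Suppose that $\log|F|$ is at most $A_0(\operatorname{Re}z)$ on the bottom and $A_1(\operatorname{Re}z)$ on the top, where $|A_j|\le\omega^4$ and $|A_j''|\le C\omega^{-2}$. Then*

$$\log|F(x+iy)|\le(1-y/Y)A_0(x)+(y/Y)A_1(x)+C .$$

*Proof.* Harmonic measure from $x+iy$ is symmetric about $\operatorname{Re}z=x$ and has second moment $O(\omega^2)$. It gives the vertical sides mass $O(e^{-cD/\omega})$. Up to the same error, the bottom and top have masses $1-y/Y$ and $y/Y$. Integrate the Taylor bounds for $A_j$ and use the subharmonicity of $\log|F|$. □

**Lemma A6.** *There is a constant $K$ with the following property. Let $\nu$ be a complex measure on $\mathbb R$ with $|\nu|([v,v+1])\le Ce^{-v^2/3}$, to which two bounded atoms in the disc $|v|\le2\omega$ may be added. Suppose that $B\ge e^{-\omega^2}$ and*

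$$\Big|\int e^{zv}\nu(\mathrm dv)\Big|\le Be^{5\omega|z|}\qquad(|z|\le\omega/8).$$

*If $a$ is entire, $|a|\le M$ on the disc $|v|\le2K\omega$, and $|a(v)|\le Me^{v^2/4}$ on $\mathbb R$, then $|\int a\,\mathrm d\nu|\le CMB$.*

*Proof.* Let $n=\lfloor\omega^2/8\rfloor$. Cauchy's estimate on $|z|=j/\omega$ gives $|\int v^j\mathrm d\nu|\le B(e^5\omega)^j$ for $j\le n$. For $K\ge e^5$, the Taylor polynomial $a_n$ of $a$ of degree $n-1$ therefore has integral at most $2MB$ in modulus. Moreover,

$$|a1_{|v|\le K\omega}-a_n|\le2M|v/(K\omega)|^n,\qquad\int|v|^n\,\mathrm d|\nu|\le(C\omega)^n .$$

For large $K$, this remainder and the tail $|v|>K\omega$ each contribute at most $Me^{-\omega^2}$. □

*Proof of Proposition 3.1.* Suppose that equality holds at $x_0$ along a sequence with $\omega\to\infty$. Then $N\to\infty$, and we may assume $\epsilon x_0\to\theta_0$. Translate $x_0$ to $0$, and rescale $\mu$ and $m_0$ so that $m(0)=m_0(0)=1$. Put

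$$D=\omega^{1.7},\qquad\Omega=\sqrt W,\qquad\lambda=2\pi k/\Omega .$$

On $|x|\le20D$, we have $W=\omega^2+O(D)$ and $(\log m_0-W)'=-\lambda$. We also have

$$W',\lambda=O(1),\qquad W'',\lambda',g_0'=O(\omega^{-2}),\qquad\lambda''=O(\omega^{-4}).$$

Lemma A3 gives $|r_N-\tilde r_N|\le e^{-0.9\omega^2}$. For a center $x_1$, write

$$\mathcal E(x)=\omega^C\exp\{C(x-x_1)^2/\omega^2\},$$

where $C$ may increase from line to line.

**Step 1: local comparison densities.** We first show that $|\gamma|\le e^{-cD}$ on $|x|\le19D$. If $\theta_0=0$, this follows from Lemma A3.

If $\theta_0<0$, then (13) gives a point with $g\ge0$ within a bounded distance to the right of $-20D$. By (7), $g'>0$ wherever $g=0$, so $g$ remains nonnegative. Now

$$2\gamma'=-(g+g_0)\gamma+O(e^{-\omega^2/3}),\qquad g+g_0\ge c,$$

which proves the bound. The case $\theta_0>0$ is symmetric.

Thus $\kappa=\sqrt{m/m_0}$ equals $1+O(e^{-cD})$, and (7) becomes

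$$4(m_0\kappa')'=-m_0\kappa\{f+(\tilde r_N-r_N)U\}.\tag{14}$$

Call $m_1=m_0\kappa_1^2$ a *reference* if

$$\kappa_1=1+c_1+c_2\int_0^x\frac1{m_0},\qquad|c_1|+|c_2-\kappa'(0)|\le e^{-\omega^2/3},$$

with $c_1,c_2$ real. Then $g_1=m_1'/m_1$ satisfies $1+2g_1'+g_1^2=\tilde r_NU$. By (14), $|\kappa_1'|\le e^{-cD}$ on $|x|\le19D$. Since $|m_0(x+iy)|=m_0(x)e^{O(y^2/\omega^2)}$, it follows that $\kappa_1=1+O(e^{-cD})$ on the complex square of half-side $19D$. In particular, $\eta=m/m_1-1$ satisfies $|\eta(x+iy)|\le Ce^{y^2/2}$ for $|y|\le3\omega$.

For every center $|x_1|\le13D$, some reference satisfies

$$|\eta(x+iy)|\le\mathcal E(x)e^{-W(x)/2+2\omega|y|}\qquad(|x|\le18D,\ |y|\le\omega).\tag{15}$$

Indeed, the right side of (14) is bounded by $e^Q$ for a convex quadratic $Q$ with $e^Q\le\mathcal Em_0e^{-W/2}$. Integrating from the minimum point of $Q$ on $|x|\le19D$ gives $|\kappa'-c_2/m_0|\le\mathcal Ee^{-W/2}$. A second integration of the same kind fixes $c_1$ and gives (15) for $y=0$. The constants $c_1$ and $c_2-\kappa'(0)$ are $O(e^{-\omega^2/2+CD})$. Lemma A5 with $Y=\omega$ gives the remaining values of $y$.

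**Step 2: the gap is quadratically small.** Take a reference satisfying (15), and let $\mu_1$ have density $m_1^\flat$ on $|t|\le18D$. As in Lemma A3, this density is positive and comparable to $m_0$. Lemmas A1 and A5 give $\phi*\mu_1=m_1+O(e^{-\omega^3})$ for $|\operatorname{Re}z|\le16D$ and $|\operatorname{Im}z|\le\omega$.

Put $\varrho=\mu-\mu_1$ and $\varrho_x(\mathrm dv)=\phi(v)\varrho(x+\mathrm dv)/m_1(x)$. For $|x|\le15D$ and $|z|\le\omega/8$,

$$\int e^{zv}\varrho_x(\mathrm dv)=e^{z^2/2}\frac{m_1(x+z)}{m_1(x)}\eta(x+z)+O(e^{-10\omega^2}).\tag{16}$$

By (5) and (15), Lemma A6 applies to $\varrho_x$ with $B=\mathcal E(x)e^{-W(x)/2}$.

For $\ell\in\{\omega,\omega^{1.1}\}$ and $u=x-x_1$, define

$$\psi(x)=\exp\{\lambda(x_1)u+\tfrac12\lambda'(x_1)u^2-(u/\ell)^4\}.$$

Because $s\ge0$ on $I$ and $s=0$ on the support of $\mu$,

$$0\le\int\psi s\,\mathrm d\mu_1=-\int\psi s\,\mathrm d\varrho=-\int_{|u|\le D}f\cdot\phi*(\psi\varrho)\,\mathrm dx+O(e^{-10\omega^2}).\tag{17}$$

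The error bound uses $N^{3/4}\ge c\omega^3$ and $(D/\ell)^4\ge\omega^{2.4}$.

Let $|u|\le D$ and $\hat x=x+\lambda(x)$. Completing the square gives

$$\phi*(\psi\varrho)(x)=\psi(x)e^{\lambda(x)^2/2}m_1(\hat x)\int a_x\,\mathrm d\varrho_{\hat x},\tag{18}$$

where, with $h=v+\lambda(x)$,

$$a_x(v)=\frac{\psi(x+h)}{\psi(x)}e^{-\lambda(x)h}=\exp\Big\{\frac{\lambda'(x_1)h^2}2+O\Big(\frac{u^2|h|}{\omega^4}\Big)-\frac{(u+h)^4-u^4}{\ell^4}\Big\}.\tag{19}$$

By Young's inequality, $a_x$ satisfies the bounds of Lemma A6 with $M=Ce^{(u/\ell)^4/4}$. For real $v$, use $(u+h)^4-u^4\ge4u^3h$ and $u^2/\ell^4\to0$. Also,

$$\psi(x)m_0(x)e^{-W(x)}=m_0(x_1)e^{-W(x_1)}\exp\{O(|u|^3/\omega^4)-(u/\ell)^4\}.\tag{20}$$

It follows that

$$|f\cdot\phi*(\psi\varrho)|(x)\le\mathcal E(x)\,m_0(x_1)e^{-W(x_1)}e^{-(u/\ell)^4/2}.\tag{21}$$

Taking $\ell=\omega$ in (17) gives $\int_{|t-x_1|\le1}|S|\le\omega^Ce^{-W(x_1)}$. We have $|S|\le e^{C\omega^2}$ on the disc $|z-x_1|\le\omega$. Hence its Taylor polynomial of degree $\lceil\omega^2\rceil$ approximates it within $e^{-10\omega^2}$ on $|t-x_1|\le1$. Markov's inequality for polynomials now gives

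$$|S(x)|\le\omega^Ce^{-W(x)}\qquad(|x|\le13D).\tag{22}$$

**Step 3: $f$ has local frequency $\Omega$.** Fix $|x_1|\le11D$ and its reference. The function

$$f_1=(r_N-\tilde r_N)U-2\eta''-2g_1\eta'$$

satisfies $|f-f_1|\le\mathcal Ee^{-W}$ for real $|x|\le17D$. It also satisfies $|f_1(x+iy)|\le\omega^Ce^{y^2/2}$ for $|y|\le2\omega$.

Let $S_1=\phi*(f_11_{|x-x_1|\le2D})$. For $|x-x_1|\le D$ and $|y|\le3\omega$,

$$|S_1(x+iy)|\le\omega^Ce^{y^2/4},\qquad|(S-S_1)(x+iy)|\le\mathcal E(x)e^{-W(x)+y^2/2}.$$

The first bound follows by moving the convolution contour to height $y/2$. Apply Lemma A5 to $S_1$ at $x_1$, with $Y=2\Omega(x_1)$ and with (22) on the bottom. Since $x_1$ is arbitrary,

$$|S(x+iy)|\le\omega^Ce^{-W(x)+\Omega(x)|y|}\qquad(|x|\le11D,\ |y|\le2\Omega(x)).$$

Now put $Y=3\omega/2$ and $f_+(z)=\int_0^YS(z+iy)\phi(y)\,\mathrm dy$. The last bound gives

$$|f_+(x+iv)|\le\omega^Ce^{-W(x)/2+\Omega(x)v}\qquad(|v|\le\omega/5).\tag{23}$$

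Fubini's theorem gives

$$2\operatorname{Re}f_+(x_1)=\int\frac{\sin Yh}{\pi h}e^{-h^2/2}f(x_1+h)\,\mathrm dh .$$

Restrict the integral to $|h|\le D$ and replace $f$ by $f_1$, at a cost of $\omega^Ce^{-W(x_1)}$. Write the sine as two exponentials, and move their contours to heights $\pm Y/2$. The residue is $f_1(x_1)$, and the remaining integrals are at most $\omega^Ce^{-Y^2/4}$. Thus

$$f=2\operatorname{Re}f_++O(e^{-0.55\omega^2})\qquad(|x|\le11D).$$

**Step 4: one reference for the whole window.** Take $\kappa_1$ from Step 1. Let $\kappa_+$ solve $4(m_0\kappa_+')'=-m_0\kappa_1f_+$ with zero Cauchy data at $-i\omega/5$. Integrate first horizontally, where $|f_+|\le e^{-0.7\omega^2+CD}$, and then vertically. This shows that $\kappa_+$ satisfies the bound (23) for $|v|\le\omega/6$.

By (14), $\kappa=\kappa_2+2\operatorname{Re}\kappa_++O(e^{-0.53\omega^2})$, where $m_0\kappa_2^2$ is a reference. We use this reference from now on. Put $\eta_+=2\kappa_+/\kappa_2$ and $\eta_-(z)=\overline{\eta_+(\bar z)}$. For $|x|\le10D$ and $|v|\le\omega/6$,

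$$\begin{aligned}|\eta_+(x+iv)|&\le\omega^Ce^{-W(x)/2+\Omega(x)v},\\ |(\eta-\eta_+-\eta_-)(x+iv)|&\le Ce^{-0.53\omega^2+4\omega|v|}.\end{aligned}\tag{24}$$

The second bound follows from its case $v=0$ by Lemma A5. Hence (16)–(21) hold for this reference and every $|x_1|\le D$, with $\mathcal E$ replaced by $\omega^C$.

**Step 5: a slowly varying amplitude.** Put $\alpha=\eta_+e^{W/2}$ on the real line, so that $|\alpha|\le\omega^C$. By assumption, $|f(0)|=e^{-\omega^2/2}$. The formula for $f_1$ and Markov's inequality, applied to a Taylor polynomial of $\eta$ as in Step 2, give $\max_{|x|\le1}|\alpha|\ge\omega^{-C}$.

Choose $x_1$ to maximize $|\alpha(x)|\exp(-|x|/\omega^{1.2})$ on $|x|\le D$, and put $A=|\alpha(x_1)|$. Then $A\ge\omega^{-C}$ and $|x_1|=O(\omega^{1.2}\log\omega)$. Moreover, $|\alpha|\le3A$ on $|x-x_1|\le\omega^{1.2}$.

For $|x-x_1|\le2\omega^{1.11}$, consider

$$F_x(z)=\eta_+(x+z)\exp\{\tfrac12W(x)+\tfrac12W'(x)z+i\Omega(x)z+\tfrac i2\Omega'(x)z^2\}.$$

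By (24) and $\Omega''=O(\omega^{-3})$, we have $|F_x|\le\omega^CA$ on the disc $|z|\le\omega/6$. On its real diameter, $|F_x|\le CA$. The two-constants theorem in each half-disc gives $|F_x|\le CA$ for $|z|\le\omega/\log\omega$. Therefore $|F_x'|\le A\omega^{-0.95}$ for $|z|\le\omega^{0.9}$.

In particular, $|\alpha|\ge A/2$ on $|x-x_1|\le\omega^{0.9}$. For $|x-x_1|\le2\omega^{1.11}$ and bounded $z$, we also obtain

$$\begin{aligned}\alpha'(x)&=-i\Omega(x)\alpha(x)+O(A),\\ \eta_+(x+z)&=e^{-W(x)/2-W'(x)z/2-i\Omega(x)z}\{\alpha(x)+O(A\omega^{-0.9})\},\\ f(x)&=4W(x)e^{-W(x)/2}\{\operatorname{Re}\alpha(x)+O(A\omega^{-0.9})\}.\end{aligned}\tag{25}$$

**Step 6: the phase contradicts minimaxity.** Take $\ell=\omega^{1.1}$ and $|u|\le\omega^{1.11}$. Subtract from $\varrho_{\hat x}$ the atoms of masses $\eta_\pm(\hat x)$ at the points $\mp i\Omega(\hat x)$.

The resulting measure satisfies Lemma A6 with $B=CA\omega^{-0.9}e^{-W(x)/2}$. For $|z|\le1$, this follows from (16), (24), (25), and $|z|\le\omega^{-1}e^{\omega|z|}$. For $|z|\ge1$, it follows from (24), since $e^{\omega|z|}$ absorbs every power of $\omega$.

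By (19), we may take $M=C$, and

$$a_x(\mp i\Omega(\hat x))=e^{-\lambda'(x_1)\omega^2/2}+o(1).$$

The number $e^{-\lambda'(x_1)\omega^2/2}$ is real and lies between two positive constants. Most importantly, $\lambda\Omega=2\pi k$, so the shift from $x$ to $\hat x$ produces no phase in (25):

$$\eta_+(\hat x)=e^{-W(x)/2-W'(x)\lambda(x)/2}\{\alpha(x)+O(A\omega^{-0.9})\}.$$

Substituting these estimates in (18), and using (20) and (25), we obtain

$$f\cdot\phi*(\psi\varrho)=\Gamma\chi\,\{(\operatorname{Re}\alpha)^2+o(|\alpha|^2)+O(A^2\omega^{-0.9})\},\qquad\chi=e^{-(u/\ell)^4}.$$

Here $\Gamma\asymp\omega^2m_0(x_1)e^{-W(x_1)}$ is positive and independent of $x$.

Integrate over $|u|\le\omega^{1.11}$. The equation for $\alpha'$ and integration by parts give $\int\chi\alpha^2=O(A^2\omega^{0.11})$. In contrast, $\int\chi|\alpha|^2\ge cA^2\omega^{0.9}$. By (21), the range $\omega^{1.11}<|u|\le D$ contributes at most $\Gamma\omega^Ce^{-\omega^{0.04}/2}$. Hence

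$$\int_{|u|\le D}f\cdot\phi*(\psi\varrho)\,\mathrm dx\ge c\Gamma A^2\omega^{0.9}\ge e^{-2\omega^2},$$

which contradicts (17). □

*Proof of Proposition 3.2.* We drop the subscript $\infty$ and write $\beta=\beta(\theta_0)$. Call a function *rapid* if it decays faster than every exponential at $+\infty$. Suppose that $f$ is rapid and not identically zero.

The function $y=\sqrt m$ solves $4y''=(\beta^2-f)y$, and $e^{-Cx}\le y\le e^{Cx}$ for $x\ge0$. Variation of constants gives a nonzero combination $y_1$ of $e^{\pm\beta x/2}$ such that $y-y_1$ and its derivative are rapid. Then $m_1=y_1^2$ equals $\phi*\mu_1$, where $\mu_1$ is a combination of $1$ and $e^{\pm\beta t}$. After rescaling, $m_1\sim e^{bx}$ and $\mu_1\sim e^{bt-b^2/2}$ at $+\infty$, with $b=\pm\beta$.

Put $\eta=e^{-bx}(m-m_1)$ and $\nu=e^{-bt}(\mu-\mu_1)$. The functions $\eta$ and $\eta'$ are rapid, analytic, and not identically zero. They grow at most exponentially at $-\infty$. For large $p$, define

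$$\|F\|^2=\int e^{px}F^2,\qquad M=\|\eta'\|^2,\qquad B(v)=\int e^{px}f(x)\eta(x+v)\,\mathrm dx .$$

Hardy's inequality gives $p\|\eta\|\le2\sqrt M$. By analyticity, $Me^{-Kp}\to\infty$ for every $K$. Thus any fixed left half-line contributes $o(M)$ to the squared norms below. We evaluate $B$ in two ways.

First, let $\gamma$ be smooth, zero for small $x$, and equal to $g-m_1'/m_1$ for large $x$. At $+\infty$, we have $\gamma=\eta'+o(|\eta'|+|\eta|)$ and $f+2\gamma'=O(|\gamma|)$. Hence $\|\gamma-\eta'\|=o(\sqrt M)$ and $\|f+2\gamma'\|=O(\sqrt M)$. Let $\hat u$ be the unitary Fourier transform of $u=e^{px/2}\eta$. Integration by parts and Plancherel's theorem give, uniformly in $v$,

$$\begin{aligned}e^{pv/2}B(v)&=-2\int(p/2+i\xi)^2|\hat u(\xi)|^2e^{i\xi v}\,\mathrm d\xi+o(M),\\ M&=\int(p^2/4+\xi^2)|\hat u(\xi)|^2\,\mathrm d\xi .\end{aligned}\tag{26}$$

In particular, $e^{pv/2}|B(v)|\le CM$.

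Second, put $q=p-b$. Completing the square gives

$$B(v)=e^{(b^2-p^2)/2}\int e^{p(t+q-v)}s(t+q-v)\,\nu(\mathrm dt).\tag{27}$$

For $v=q$, the contribution of $\mu$ vanishes. For large $t$, we have $s\ge0$ and $e^{-bt}\mu_1\ge c$. The bound on $B(q)$ therefore gives

$$\int e^{pt}|s(t)|\,\mathrm dt\le e^{Cp}M.\tag{28}$$

To use (28) in (27), we need a sampling inequality. For $t\ge1$, let

$$F(x)=e^{-(x-t)^2/4}\,\frac{\sin^2\{\sqrt t(x-t)\}}{t(x-t)^2}.$$

Lemma A1 with $D\to\infty$ gives $F=\phi*F^\flat$, where $|F^\flat(x)|\le Ce^{4t-(x-t)^2/4}$. Since $\phi*\nu=e^{-b^2/2}\eta(\cdot-b)$ is rapid, $\int F\,\mathrm d\nu=O(e^{-t})$. Positivity of $\mu$ then gives

$$|\nu|([t,t+t^{-1/2}])\le Ct^{-1/2}.$$

For $|v|\le1$, the translate $\nu'$ of $\nu$ by $q-v$ satisfies the same bound with $C$ replaced by $e^{Cp}$.

Next, shifting the contour shows that the Fourier transform of $s(x)e^{-2(x-t)^2}$ is $O(e^{-\xi^2/10})$, uniformly in $t\ge1$. Take a Schwartz kernel whose Fourier multiplier equals one on $[-1,1]$, and dilate this band by $\Xi=5\sqrt{pt}$. Convolution with the dilated kernel yields

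$$|s(t)|\le C\int\frac{\Xi\,e^{-2(x-t)^2}}{1+\Xi^2(x-t)^2}|s(x)|\,\mathrm dx+Ce^{-2pt}.$$

We have $e^{pt}\le e^{px+p^2/4+(x-t)^2}$. The mass bound gives

$$\sup_x\int_{t\ge1}\frac{\Xi\,e^{-(x-t)^2}}{1+\Xi^2(x-t)^2}\,|\nu'|(\mathrm dt)\le e^{Cp}.$$

The range $t<1$ contributes at most $e^{Cp}$ to $\int e^{pt}|s|\,\mathrm d|\nu'|$. With (28), we conclude that this integral is at most $e^{p^2/4+Cp}M$. By (27),

$$e^{pv/2}B(v)=o(M)\qquad\text{uniformly for }|v|\le1 .$$

Taking $v=0$ in (26) gives $\int(\xi^2-p^2/4)|\hat u|^2=o(M)$. Now integrate (26) over $v<0$ against $p^2|v|e^{pv/2}$. This weight has total mass $4$ and mass $o(1)$ on $v<-1$. Since

$$\int_{-\infty}^0|v|e^{(p/2+i\xi)v}\,\mathrm dv=(p/2+i\xi)^{-2},$$

we obtain $p^2\int|\hat u|^2=o(M)$. The two estimates together give $M=o(M)$, a contradiction. □

## References

Abbott, M. C. and Machta, B. B. (2019). A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit. *J. Stat. Phys.* **176**, pp. 214–227.

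Berestycki, H. and Nirenberg, L. (1991). On the method of moving planes and the sliding method. *Bol. Soc. Brasil. Mat.* **22**, pp. 1–37.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9**, pp. 1301–1309.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42**, pp. 855–903.

Casella, G. and Strawderman, W. E. (1981). Estimating a bounded normal mean. *Ann. Statist.* **9**, pp. 870–878.

Froese, R. and Herbst, I. (1982). Exponential bounds and absence of positive eigenvalues for N-body Schrödinger operators. *Comm. Math. Phys.* **87**, pp. 429–447.

Ghosh, M. N. (1964). Uniform approximation of minimax point estimates. *Ann. Math. Statist.* **35**, pp. 1031–1047.

Helffer, B. and Sjöstrand, J. (1984). Multiple wells in the semi-classical limit I. *Comm. Partial Differential Equations* **9**, pp. 337–408.

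Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. *Ann. Math. Statist.* **21**, pp. 182–197.

Johnstone, I. M. and MacGibbon, K. B. (1992). Minimax estimation of a constrained Poisson vector. *Ann. Statist.* **20**, pp. 807–831.

Levit, B. Ya. (1981). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* **25**, pp. 552–568.

Mallows, C. L. (1978). Problem 78-4: Minimizing an integral. *SIAM Rev.* **20**, p. 183.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. In *Proc. Second Berkeley Symp. Math. Statist. Prob.*, pp. 131–148.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, pp. 1135–1151.

Sudijono, T., Dobriban, E., and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

Wald, A. (1950). *Statistical Decision Functions*. Wiley, New York.

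Yano, K. and Komaki, F. (2014). Asymptotically constant-risk predictive densities when the distributions of data and target variables are different. Technical Report METR 2014–09, The University of Tokyo.
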